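\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\tinf}[1]{\|#1\|_{2\to\infty}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Community Recovery from Aggregated Relational Data:\\
A Short Proof of the Spectral Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A survey that records only how many contacts each respondent has in various
groups reveals a product $R=OA$ of a design matrix and the adjacency matrix of
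the network. Davison and Ward recently bounded the rowwise error of the singular
vectors of $R$ under (degree-corrected) stochastic block models, and deduced
exact recovery of the communities. We give a short proof of their theorem. We
expand the singular vectors in a Neumann series and apply the leave-one-out
method to its terms, which are explicit matrix products. One induction and a
geometric sum then replace the leave-one-out singular vectors, Wedin's theorem
and the Procrustes reductions of the original proof. We obtain the full
statement with one hypothesis removed. Under the same signal and separation
conditions, the sufficient degree $n\rho_n\gtrsim K^2+K\log n$ extends to every
design that partitions the nodes into groups.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Network surveys often ask for counts of contacts by group, because lists of
individual contacts are hard to obtain. The answers are called \emph{aggregated
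relational data}. If $A$ is the adjacency matrix and the rows of $O$ describe the
$L$ questions, the data form the matrix
\[
    R=OA\in\R^{L\times n}.
\]
The main theorem of Davison and Ward \cite[Theorem~5.3]{DW} controls every row of
the spectral embedding of $R$. It allows an arbitrary fixed design, growing rank,
an arbitrary condition number and degrees of order $\log n$. Its proof is long
because it measures how the left and right singular vectors move when the noise
at one node is deleted. These vectors are defined only implicitly, so each
estimate depends on several of the others. This paper makes three contributions.

\begin{enumerate}
    \item We reprove the theorem at full strength (Theorem~\ref{thm:main}). The
    rowwise bound follows from a series expansion (Lemma~\ref{lem:series}) and a
    short induction on its terms (Lemma~\ref{lem:recursion}). The only outside
    results used are Weyl's inequality and two standard concentration
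    inequalities, all of which the original proof also uses.
    \item We remove the hypothesis $b_O\log n\leq c_\star\sigma_r(OP^0)$ from the
    theorem.
    \item We recover the degree conditions of \cite[Corollary~5.4]{DW} and widen
    their near-orthogonal case to a class containing all partition designs
    (Corollary~\ref{cor:regimes}).
\end{enumerate}

\section{Notation and assumptions}
\label{sec:prelim}

\subsection{Notation}

The rows and columns of a matrix $X$ are $X_{i\cdot}$ and $X_{\cdot j}$. We use
$\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_F$ for the Frobenius
norm, $\|X\|_\infty$ for the largest absolute entry, and
$\tinf{X}=\max_i\|X_{i\cdot}\|$. Thus $\tinf{X}\leq\|X\|$ and
$\tinf{XY}\leq\tinf{X}\|Y\|$. The $j$-th largest singular value is
$\sigma_j(X)$, and the least nonzero one is $\sigma_+(X)$. Weyl's inequality
states that $|\sigma_j(X)-\sigma_j(Y)|\leq\|X-Y\|$.

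\subsection{Block models}

A labelling $z:[n]\to[K]$ divides the nodes into $K\geq2$ nonempty communities,
with sizes between $n_{\min}$ and $n_{\max}$ and membership matrix
$Z\in\{0,1\}^{n\times K}$. Fix a symmetric $B\in[0,1]^{K\times K}$ and weights
$\theta_i>0$ that average to one on each community. With $\Theta=\diag(\theta)$,
let
\[
    P^0=\Theta ZBZ^\top\Theta=\rho_n\bar P,\qquad 0<\rho_n\leq1 .
\]
The matrix $A$ is symmetric with zero diagonal, and its entries
$A_{ij}\sim\mathrm{Bernoulli}(P^0_{ij})$, $i<j$, are independent. This is the
degree-corrected stochastic block model (DCSBM). The stochastic block model (SBM)
has $\Theta=I$.

\subsection{The observation model}

The design $O\in\R^{L\times n}$ is deterministic. The signal $M=OP^0$ has rank
$r\geq1$ and compact singular value decomposition $U\Sigma V^\top$. We put
$\sigma=\sigma_r(M)$ and $h=\tinf{V}$, and write
$\widehat U\widehat\Sigma\widehat V^\top$ for a top-$r$ singular value
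decomposition of $R$.

The columns of $V$ lie in the range of $\Theta Z$, so
$V_{i\cdot}=\theta_i\mu_{z_i}$ for some $\mu_1,\dots,\mu_K$. The rows in
community $a$ form a submatrix of spectral norm
$(\sum_{z_i=a}\theta_i^2)^{1/2}\|\mu_a\|\leq1$. Together with $\|V\|_F\geq1$,
this gives
\begin{equation}
    \label{eq:h}
    n^{-1/2}\leq h\leq(\theta_{\max}/\theta_{\min})\,n_{\min}^{-1/2}.
\end{equation}

\section{Related work}
\label{sec:related}

Community recovery from aggregated data was proved for dense block models in
\cite{Breza}. The sparse, fixed-design theorem studied here is due to \cite{DW},
and we know of no other proof of it. That proof builds on
\cite{AFWZ,CTPinf,Lei}. It forms a second singular value decomposition for each
node and compares it with the first by Wedin's theorem. It then uses two
Procrustes reductions to close a coupled system of inequalities
\cite[Appendix~C]{DW}. We keep several of its ingredients: the two concentration
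inequalities, the rank-two form of a node deletion, the weighting of the right
factor by the column norm of $O$, and the two ways of bounding the effect of
$O^\top O$ on rows. Our deduction of the corollary also follows \cite{DW}, and
the $k$-means step goes back to \cite[Lemma~5.3]{LR}.

Neumann series were used for entrywise eigenvector bounds in \cite{EBW,CTP}, and
Lemma~\ref{lem:series} is a rectangular version of the truncated expansion in
\cite{CTP}. Those papers control powers of the noise by moment estimates of the
type in \cite{EKYY}, which lose a factor $(\log n)^\xi$, $\xi>1$, with each
power. As a result \cite{CTP} needs $n\rho_n\gg(\log n)^{2\xi}$. It also
restricts the rank and the condition number.

Combining a series with induction or with node deletion has precedents as well.
\cite{Zhong} runs a leave-one-out induction along a linear iteration for a single
eigenvector under subgaussian noise. \cite{XY} bound the rows of projected noise
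powers by induction in matrix completion, and \cite{ALP} apply a leave-one-out
argument to such powers. These are the closest relatives of
Lemma~\ref{lem:recursion}. What we add is a recursion of this kind for the
aggregated noise $O(A-P^0)$ that is valid at logarithmic degree and retains the
full dependence on the design.

\section{Community recovery}
\label{sec:recovery}

We state the algorithm and its guarantees here, and prove them in
Appendices~\ref{app:series}--\ref{app:proofs}.

\paragraph{Algorithm 1 \cite{DW}.}
Take the rows of $\widehat V$ as points in $\R^r$. In the DCSBM, rescale them to
unit length, sending any zero row to a fixed unit vector. Then cluster the points
in one of two ways.

\emph{Single linkage.} Output the components left when the $K-1$ longest edges
are removed from a Euclidean minimum spanning tree.

\emph{Approximate $k$-means.} Find $K$ centers and labels whose sum of squared
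distances is within a factor $1+\eps_{\rm km}$ of the optimum. Replace each
center by the mean of its cluster, and label each point by the nearest mean.

\subsection{How the design enters}

The bounds involve the following quantities from \cite{DW}, where $\eps$ is
written $\eps_{\rm SNR}$:
\[
    \eps=\frac{\|O\|\sqrt{n\rho_n}}{\sigma},\qquad
    b_\infty=\tinf{O^\top U},\qquad
    b_O=\max_j\|O_{\cdot j}\|,\qquad
    g_1=\max_j\|O^\top O_{\cdot j}\|_1 .
\]
Since $g_1$ is the largest absolute row sum of $O^\top O$, it is at least the
top eigenvalue $\|O\|^2$. For all conformable $X$ and $Y$,
\begin{equation}
    \label{eq:design}
    \tinf{O^\top X}\leq b_O\|X\|,\qquad
    \tinf{O^\top OY}\leq g_1\tinf{Y}.
\end{equation}

\subsection{Main guarantee}

Let $\delta_{\rm row}=\min_i\|V_{i\cdot}\|$, assumed positive in the DCSBM. The
rows of $V$, rescaled to unit length in the DCSBM, take one value on each
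community. We call these values the \emph{population centers}, and let $\delta$
be the least distance between the centers of two communities. Set
\[
    (h_\star,\Delta_\star)=
    \begin{cases}
        (n_{\min}^{-1/2},\ \delta),&\text{SBM},\\
        (h,\ \tfrac12\delta_{\rm row}\delta),&\text{DCSBM}.
    \end{cases}
\]
By \eqref{eq:h}, $h\leq h_\star$ in both models.

\begin{theorem}
\label{thm:main}
Fix $\alpha>1$. There are positive constants $C_0,c_\star,C$, determined by
$\|\bar P\|_\infty$ and $\alpha$, with the following property. Suppose that
$n\rho_n\geq C_0\log n$ and $\eps\leq c_\star$. Choose any $b\in[b_O,\|O\|]$ and
put $\varsigma=g_1/(\|O\|b)$. Let $\vartheta=0$ if
\begin{equation}
    \label{eq:extra}
    \varsigma\eps\leq c_\star\qquad\text{and}\qquad
    \varsigma\|O\|\log n\leq c_\star\sigma,
\end{equation}
and let $\vartheta=b\eps$ otherwise. Define $F_\star=2\sqrt{2r}\,C_0\eps$ and
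\begin{equation}
    \label{eq:eta}
    \eta=C\left[
    \frac{\sqrt{\rho_n}(\sqrt r+\sqrt{\log n})\|O\|}{\sigma}+\eps h_\star
    +\frac{(b_\infty+bh_\star+\vartheta)\log n}{\sigma}
    +\eps^2\,\frac{b_\infty+\vartheta}{\|O\|}\right].
\end{equation}
With probability at least $1-3n^{-\alpha}$, both of the following hold.

\textup{(i) (Embedding.)} Some orthogonal $Q\in\R^{r\times r}$ satisfies
\[
    \tinf{\widehat VQ-V}\leq\eta,\qquad\|\widehat VQ-V\|_F\leq F_\star .
\]

\textup{(ii) (Exact recovery.)} If $\eta<\Delta_\star/4$, single linkage returns
$z$ up to relabelling. So does approximate $k$-means if also
$C_{\rm km}F_\star^2<n_{\min}\Delta_\star^2$, where
$C_{\rm km}=16(1+\sqrt{1+\eps_{\rm km}})^2$.
\end{theorem}

The choice $b=b_O$ gives all of \cite[Theorem~5.3]{DW}, without its assumption
$b_O\log n\leq c_\star\sigma$. Larger values of $b$ cost nothing in the proof,
which uses $b$ only as an upper bound on the column norms. The choice $b=\|O\|$
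makes \eqref{eq:extra} easiest to satisfy, and we write
$\bar\varsigma=g_1/\|O\|^2$ for the resulting value of $\varsigma$.

\begin{corollary}[Degree conditions for exact recovery]
\label{cor:regimes}
Suppose that $n_{\max}/n_{\min}$ and $\theta_{\max}/\theta_{\min}$ are at most
$C_2$, and that for some $c_1>0$,
\begin{equation}
    \label{eq:conditions}
    \sigma_+(O\Theta Z)\geq c_1\|O\|\sqrt{n/K},\qquad
    \sigma\geq c_1\|O\|\,n\rho_n/K,\qquad
    \Delta_\star\geq c_1\sqrt{K/n}.
\end{equation}
There is a constant $c$, determined by $c_1,C_2,\|\bar P\|_\infty,\alpha$ and
$\eps_{\rm km}$, such that Algorithm~1 recovers $z$ with probability at least
$1-3n^{-\alpha}$ whenever
\[
    n\rho_n\geq c
    \begin{cases}
        K^2+K\log n,&\text{single linkage},\\
        K^3+K\log n,&\text{approximate $k$-means},
    \end{cases}
\]
and one of the following holds.

\textup{(i) (Spread designs.)} $b_O\leq C_2\|O\|\sqrt{K/n}$.

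\textup{(ii) (Bounded overlap.)} $\bar\varsigma\leq C_2$.

\textup{(iii) (Other designs.)} $b_\infty\leq C_2\|O\|\sqrt{K/n}$ and
$n\rho_n\geq c\min\{A_s,G\}$, where $s=b_O/\|O\|$,
\[
    A_s=s^{2/3}n^{1/3}\big(K^{5/3}+K(\log n)^{2/3}\big),\qquad
    G=\bar\varsigma^2K^2+\bar\varsigma K\log n .
\]
\end{corollary}

The hypotheses of \cite[Corollary~5.4]{DW} imply \eqref{eq:conditions} after a
change of constants. That corollary has $\bar\varsigma/s\geq\bar\varsigma$ in
place of $\bar\varsigma$ in (ii) and (iii), so it follows from ours.

The difference matters when the rows of $O$ are the indicators of a partition of
$[n]$. Then $O^\top O$ is block diagonal with all-ones blocks, so
$\bar\varsigma=1$ whatever the number and sizes of the groups. For fixed $K$ and
$\sqrt n$ equal groups, for example, (ii) asks for degree of order $\log n$,
while \cite[Corollary~5.4]{DW} asks for $n^{1/6}(\log n)^{2/3}$. (The revised
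version of \cite{DW} separately treats refinements of a spread design when the
coarsening is known.)

\section{Discussion}
\label{sec:discussion}

The proof is short because it expands before it deletes a node. The effect of a
deletion on a matrix product is given by an exact identity, so no subspaces have
to be compared or aligned. Each term of the series is controlled by the one
before it, and the original system of self-bounding inequalities reduces to one
scalar inequality, needed only for $\vartheta=0$. We also center $A$ at $P^0$
rather than at its mean, so the diagonal correction is dealt with once, in
Lemma~\ref{lem:event}. We do not treat the separate results of \cite{DW} on
second-order queries. Their noise is also polynomial in $A$, and it would be
natural to try the same recursion there.

\appendix

\section{Linear algebra: a series for the singular vectors}
\label{app:series}

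The theorem and corollary are unchanged when $O$ and $b$ are multiplied by the
same positive number. In all the appendices we therefore take $\|O\|=1$, so that
$b\leq1\leq\varsigma$ and $g_1=\varsigma b$. With $C_0$ to be fixed in
Lemma~\ref{lem:event}, put
\[
    \nu=C_0\sqrt{n\rho_n},\qquad W=\frac{A-P^0}{\nu},\qquad
    t=\frac{4\nu}{3\sigma}=\tfrac43C_0\eps .
\]
Then $W$ is symmetric and $R=M+\nu OW$. The terms of the series are defined by
\begin{equation}
    \label{eq:iterates}
    U_0=U,\qquad V_0=V,\qquad U_{k+1}=OWV_k,\qquad V_{k+1}=WO^\top U_k .
\end{equation}

\begin{lemma}[Expansion]
\label{lem:series}
If $\|W\|\leq1$ and $t\leq1/3$, there is an orthogonal $Q$ such that
\[
    \|\widehat VQ-V\|\leq2t,\qquad
    \tinf{\widehat VQ-V}\leq2th+2\sum_{k=1}^nt^k\tinf{V_k}.
\]
\end{lemma}

\begin{proof}
By Weyl's inequality $\sigma_r(R)\geq\sigma-\nu\geq3\sigma/4$, so
$T=\nu\widehat\Sigma^{-1}$ has norm at most $t$. The identities
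$\widehat V=R^\top\widehat U\widehat\Sigma^{-1}$ and
$\widehat U=R\widehat V\widehat\Sigma^{-1}$ read
\begin{equation}
    \label{eq:fixed}
    \widehat V=VH_0+WO^\top\widehat UT,\qquad
    \widehat U=UH_1+OW\widehat VT,
\end{equation}
where $H_0=\Sigma U^\top\widehat U\widehat\Sigma^{-1}$ and
$H_1=\Sigma V^\top\widehat V\widehat\Sigma^{-1}$. Thus $VH_0$ and $UH_1$ are
within $t$ of matrices with orthonormal columns, and the singular values of $H_0$
and $H_1$ lie in $[1-t,1+t]$. Choose an orthogonal $Q$ that makes $H_0Q$
symmetric positive definite (polar decomposition). Then $\|H_0Q-I\|\leq t$, and
the first claim follows from \eqref{eq:fixed}.

Put $H_{k+2}=H_k$. Substituting the two equations \eqref{eq:fixed} into each
other $n$ times gives
\[
    \Big\|\widehat V-\sum_{k=0}^nV_kH_kT^k\Big\|\leq t^{n+1}\leq th,
\]
the last step because $3^{-n}\leq n^{-1/2}\leq h$. Multiply by $Q$ on the right.
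The term $k=0$ satisfies $\tinf{VH_0Q-V}\leq th$, and the $k$-th term has rows of
norm at most $2t^k\tinf{V_k}$.
\end{proof}

\section{Concentration inequalities}
\label{app:concentration}

We quote two published results.

\begin{lemma}[{\cite[Theorem~5.2]{LR}}]
\label{lem:LR}
Let $A$ be the adjacency matrix of a graph on $n$ nodes with independent edges,
and let $D\geq\max\{n\|\E A\|_\infty,\log n\}$. For each $\alpha>0$ there is a
constant $C_\alpha$, depending only on $\alpha$, such that
$\|A-\E A\|\leq C_\alpha\sqrt D$ with probability at least $1-n^{-\alpha}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~1.1(c)]{KR}, for linear forms}]
\label{lem:KR}
Let $Y_j$ be finitely many independent centered vectors in $\R^r$ with
$\|Y_j\|\leq m$. Put $\zeta=\|\sum_jY_j\|$ and
$v=\sup_{\|y\|=1}\sum_j\E\langle y,Y_j\rangle^2$. For $u>0$,
\[
    \mathbb P(\zeta\geq\E\zeta+u)
    \leq\exp\Big(-\frac{u^2}{2v+4m\E\zeta+3mu}\Big).
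\]
\end{lemma}

For $\ell>0$, take $u=\sqrt{(2v+4m\E\zeta)\ell}+3m\ell$ and use
$2\sqrt{m\ell\,\E\zeta}\leq\E\zeta+m\ell$. This shows that, with probability at
least $1-e^{-\ell}$,
\begin{equation}
    \label{eq:bernstein}
    \zeta\leq2\E\zeta+\sqrt{2v\ell}+4m\ell .
\end{equation}

Let $W^{(i)}$ be $W$ with zeros in its $i$-th row and column. Define $U_k^{(i)}$
and $V_k^{(i)}$ by \eqref{eq:iterates} with $W^{(i)}$ in place of $W$, starting
from the same $U$ and $V$. These matrices are independent of the row
$W_{i\cdot}$. For a constant $C_1$, put
\[
    \gamma=h+\frac{C_1\sqrt{\rho_n}(\sqrt r+\sqrt{\log n})}{\nu},\qquad
    \lambda=\frac{C_1\log n}{\nu}.
\]

\begin{lemma}[Good event]
\label{lem:event}
There are $C_0,C_1\geq1$, determined by $\|\bar P\|_\infty$ and $\alpha$, such
that if $n\rho_n\geq\log n$, the following holds with probability at least
$1-3n^{-\alpha}$. The matrices $W$, $U_k^{(i)}$ and $V_k^{(i)}$ all have spectral
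norm at most one, and
\begin{equation}
    \label{eq:event}
    \|W_{i\cdot}X\|\leq\gamma+\lambda\tinf{X}
    \qquad\text{for all }i\in[n],\ 0\leq k<n,\
    X\in\{O^\top U_k^{(i)},\,bV_k^{(i)}\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $p=\|\bar P\|_\infty$. The matrix $P^0-\E A$ is diagonal, with norm at most
$p\rho_n\leq p\sqrt{n\rho_n}$. Lemma~\ref{lem:LR} with $D=(1+p)n\rho_n$ therefore
gives $\|W\|\leq1$ with probability at least $1-n^{-\alpha}$, for a suitable
$C_0$. Since $\|W^{(i)}\|\leq\|W\|$, the matrices $U_k^{(i)}$, $V_k^{(i)}$ and
every $X$ in \eqref{eq:event} then have norm at most one.

Now fix one of the $2n^2$ choices in \eqref{eq:event} and condition only on
$W^{(i)}$, which determines $X$. We have
\[
    \nu W_{i\cdot}X=\sum_{j\neq i}(A_{ij}-P^0_{ij})X_{j\cdot}-P^0_{ii}X_{i\cdot},
\]
and the last term has norm at most $p\tinf{X}$. Apply \eqref{eq:bernstein} to the
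sum with $\ell=(\alpha+2)\log n$ and $m=\tinf{X}$. Here $v\leq p\rho_n\|X\|^2$
and $(\E\zeta)^2\leq\E\zeta^2\leq p\rho_nr\|X\|^2$. For a suitable $C_1$ we get
$\|W_{i\cdot}X\|\leq\gamma\|X\|+\lambda\tinf{X}$ with probability at least
$1-n^{-\alpha-2}$. A union bound finishes the proof.
\end{proof}

\section{The leave-one-out recursion}
\label{app:recursion}

The rest of the argument is deterministic. Define
\begin{equation}
    \label{eq:xd}
    x_k=\max_i\max\big\{\tinf{O^\top U_k^{(i)}},\ \tinf{bV_k^{(i)}}\big\},
    \qquad d_0=0,\qquad d_{k+1}=d_k+2\gamma+(1+\lambda)x_k .
\end{equation}
The proof below shows that $d_k$ bounds the effect of deleting any one node on
$U_k$ and $V_k$.

\begin{lemma}[Rows of the series]
\label{lem:recursion}
On the event of Lemma~\ref{lem:event}, for $0\leq k<n$,
\[
    \tinf{V_{k+1}}\leq d_k+\gamma+\lambda x_k,\qquad
    x_{k+1}\leq\min\{b,\ 2\varsigma d_{k+1}\}.
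\]
\end{lemma}

\begin{proof}
Fix $i$. We first show by induction that
\begin{equation}
    \label{eq:close}
    \|U_k-U_k^{(i)}\|\leq d_k,\qquad\|V_k-V_k^{(i)}\|\leq d_k
    \qquad(0\leq k\leq n).
\end{equation}
Both differences vanish at $k=0$. Let $w$ be the $i$-th column of $W$ with its
$i$-th entry set to zero, and let $e_i$ be the $i$-th coordinate vector. Then
$\|w\|\leq1$ and $W-W^{(i)}=e_iW_{i\cdot}+we_i^\top$, so
\begin{align*}
    V_{k+1}-V_{k+1}^{(i)}
    &=WO^\top(U_k-U_k^{(i)})+e_i\,(W_{i\cdot}O^\top U_k^{(i)})
      +w\,(O^\top U_k^{(i)})_{i\cdot},\\
    U_{k+1}-U_{k+1}^{(i)}
    &=OW(V_k-V_k^{(i)})+O_{\cdot i}\,(W_{i\cdot}V_k^{(i)})
      +Ow\,(V_k^{(i)})_{i\cdot}.
\end{align*}
In each line the first term has norm at most $d_k$. The second has norm at most
$\gamma+\lambda x_k$, by \eqref{eq:event} and $\|O_{\cdot i}\|\leq b$. The third
has norm at most $x_k$ in the first line. In the second line it has norm at most
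$h\leq\gamma$, since row $i$ of $V_k^{(i)}$ is $V_{i\cdot}$ for $k=0$ and zero
for $k\geq1$. Both totals are at most $d_{k+1}$, which proves \eqref{eq:close}.

Next let $X$ be $O^\top U_k$ or $bV_k$, and let $X^{(i)}$ be its counterpart in
\eqref{eq:event}. For every $i$,
\[
    \|W_{i\cdot}X\|\leq\|X-X^{(i)}\|+\|W_{i\cdot}X^{(i)}\|
    \leq d_k+\gamma+\lambda x_k\leq d_{k+1}.
\]
The choice $X=O^\top U_k$ gives the first claim, and with it
$\tinf{bV_{k+1}}\leq d_{k+1}$. The choice $X=bV_k$ and \eqref{eq:design} give
\[
    \tinf{O^\top U_{k+1}}=\tinf{O^\top OWV_k}
    \leq\varsigma\tinf{bWV_k}\leq\varsigma d_{k+1}.
\]
By \eqref{eq:close}, deleting a node moves each row of $bV_{k+1}$ and
$O^\top U_{k+1}$ by at most $d_{k+1}$. As $\varsigma\geq1$, it follows that
$x_{k+1}\leq2\varsigma d_{k+1}$. Finally $x_{k+1}\leq b$ by \eqref{eq:design},
because $U_{k+1}^{(i)}$ and $V_{k+1}^{(i)}$ have norm at most one.
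\end{proof}

\section{Proofs of the main guarantees}
\label{app:proofs}

In each proof, $\lesssim$ hides a factor depending only on the parameters on
which the constants of the statement may depend.

\subsection{Proof of the embedding bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $c_\star=1/(11(C_0+C_1))$, so that $t\leq1/3$, and work on the event of
Lemma~\ref{lem:event}. The matrix $Q$ of Lemma~\ref{lem:series} satisfies
$\|\widehat VQ-V\|_F\leq2t\sqrt r=\frac83\sqrt r\,C_0\eps\leq F_\star$.

For the rowwise bound put $S_x=\sum_{k=0}^{n-1}t^kx_k$ and
$S_d=\sum_{k=0}^{n-1}t^kd_k$. Since $\sum_kt^k\leq3/2$, the recursion
\eqref{eq:xd} gives $S_d\leq t(S_d+3\gamma+(1+\lambda)S_x)$, and hence
\begin{equation}
    \label{eq:Sd}
    S_d\leq6t\gamma+2t(1+\lambda)S_x .
\end{equation}
Lemmas~\ref{lem:series} and~\ref{lem:recursion}, with $h\leq\gamma$, now give
\begin{equation}
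    \label{eq:total}
    \tinf{\widehat VQ-V}\leq2th+2t\big(S_d+\tfrac32\gamma+\lambda S_x\big)
    \leq9t\gamma+4t(\lambda+t)S_x .
\end{equation}

The two bounds on $x_k$ in Lemma~\ref{lem:recursion} produce the two values of
$\vartheta$. The first always gives $S_x\leq x_0+2tb\lesssim x_0+b\eps$. If
\eqref{eq:extra} holds, then
$\varsigma t(1+\lambda)\leq\frac43(C_0+C_1)c_\star\leq\frac18$, and the second
bound and \eqref{eq:Sd} give
\[
    S_x\leq x_0+2\varsigma S_d\leq x_0+12\varsigma t\gamma+\tfrac12S_x,
    \qquad\text{so}\qquad
    (\lambda+t)S_x\leq2(\lambda+t)x_0+3\gamma .
\]
In either case \eqref{eq:total} becomes
\[
    \tinf{\widehat VQ-V}\lesssim t\gamma+(t\lambda+t^2)(x_0+\vartheta).
\]
By the definitions,
\[
    t\gamma\lesssim\eps h+\frac{\sqrt{\rho_n}(\sqrt r+\sqrt{\log n})}{\sigma},
    \qquad t\lambda\lesssim\frac{\log n}{\sigma},\qquad
    t^2\lesssim\eps^2,\qquad x_0\leq b_\infty+bh .
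\]
Since $\eps^2bh\leq\eps h$ and $h\leq h_\star$, we obtain \eqref{eq:eta}.
\end{proof}

\subsection{Proof of exact recovery}

This step is standard \cite{LR,DW}. We include it to make the proof complete.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Both clustering rules are invariant under orthogonal maps, so we may replace
$\widehat V$ by $\widehat VQ$. Let the rows of $X$ be the points being clustered,
and let row $i$ of $X_\star$ be the population center of community $z_i$. Then
\begin{equation}
    \label{eq:rounding}
    \tinf{X-X_\star}\leq\frac{\delta}{\Delta_\star}\,\eta<\frac\delta4,\qquad
    \|X-X_\star\|_F\leq\frac{\delta}{\Delta_\star}\,F_\star .
\end{equation}
In the SBM this is part (i). In the DCSBM no row of $\widehat V$ vanishes,
because $\eta<\Delta_\star\leq\delta_{\rm row}$. There \eqref{eq:rounding}
follows from $\delta/\Delta_\star=2/\delta_{\rm row}$ and the inequality, for
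nonzero $u$ and $v$,
\[
    \Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|
    \leq\frac{\big|\|v\|-\|u\|\big|+\|u-v\|}{\|v\|}\leq\frac{2\|u-v\|}{\|v\|}.
\]

\emph{Single linkage.} By \eqref{eq:rounding}, distances are less than $\delta/2$
within communities and greater than $\delta/2$ between them. A minimum spanning
tree therefore connects each community internally, and its $K-1$ longest edges
are those joining different communities.

\emph{Approximate $k$-means.} Let row $i$ of $Y$ be the fitted center of point
$i$. Since $X_\star$ is a feasible solution,
\[
    \|Y-X_\star\|_F\leq(1+\sqrt{1+\eps_{\rm km}})\|X-X_\star\|_F
    <\sqrt{n_{\min}}\,\delta/4 .
\]
So each community contains a point whose fitted center lies in the open ball of
radius $\delta/4$ about its population center. These $K$ balls are disjoint.
Hence each contains exactly one fitted center, and no cluster is empty. Replacing
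centers by cluster means does not increase the objective, so the same holds for
the means. By \eqref{eq:rounding}, each point is at distance less than $\delta/2$
from the mean in its own community's ball, and more than $\delta/2$ from every
other mean. The final labels are therefore correct.
\end{proof}

\subsection{Proof of the degree conditions}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Put $\kappa=\sqrt{K/n}$ and $q=(K^2+K\log n)/(n\rho_n)\leq1/c$. By \eqref{eq:h}
and \eqref{eq:conditions},
\[
    h_\star\lesssim\kappa\lesssim\Delta_\star,\qquad
    \eps^2\lesssim\frac{K^2}{n\rho_n},\qquad
    \frac{\log n}{\sigma}\lesssim\frac{K\log n}{n\rho_n}.
\]
Theorem~\ref{thm:main} therefore applies for large $c$. Since $r\leq K$, every
choice of $b$ gives
\[
    \frac{\eta}{\Delta_\star}\lesssim\sqrt q+\frac{q\,(b_\infty+\vartheta)}{\kappa},
    \qquad
    \frac{F_\star^2}{n_{\min}\Delta_\star^2}\lesssim\frac{K^3}{n\rho_n}.
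\]
The second bound verifies the additional condition for $k$-means. It remains to
show that $b_\infty\lesssim\kappa$ and $q\vartheta/\kappa\lesssim1/c$.

The bound on $b_\infty$ is assumed in (iii), and follows from $b_\infty\leq b_O$
in (i). In (ii), the columns of $U$ lie in the range of $O\Theta Z$, so the
pseudoinverse gives $U=O\Theta ZY$ with
$\|Y\|\leq1/\sigma_+(O\Theta Z)\lesssim\kappa$. Then \eqref{eq:design} gives
$b_\infty\leq g_1\theta_{\max}\|Y\|\lesssim\kappa$, as $g_1=\bar\varsigma$ and
$\theta_{\max}\leq C_2\theta_{\min}\leq C_2$.

For $\vartheta$ in (i), take $b=b_O$, so that $\vartheta\lesssim\kappa$. In (ii),
and in (iii) when $n\rho_n\geq cG$, take $b=1$. Then
$\bar\varsigma^2\eps^2+\bar\varsigma(\log n)/\sigma\lesssim G/(n\rho_n)\lesssim1/c$,
so \eqref{eq:extra} holds for large $c$ and $\vartheta=0$. In (iii) when
$n\rho_n\geq cA_s$, take $b=b_O=s$. Then
\[
    \frac{q\vartheta}{\kappa}\leq\frac{qs\eps}{\kappa}
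    \lesssim\frac{s\sqrt n\,(K^{5/2}+K^{3/2}\log n)}{(n\rho_n)^{3/2}}
    \leq\Big(\frac{A_s}{n\rho_n}\Big)^{3/2}\leq c^{-3/2}.
\]
In every case $\eta<\Delta_\star/4$ for large $c$, and
Theorem~\ref{thm:main}(ii) gives exact recovery.
\end{proof}

\end{document}
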